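\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb}
\usepackage{algorithmic}
\usepackage{algorithm}
\usepackage{booktabs}
\usepackage{cite}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newcommand{\YAC}{\mathcal Y_{\rm AC}}
\newcommand{\conv}{\operatorname{conv}}

\begin{document}

\title{Interior Feasibility of AC Flexibility Regions in Moderately Loaded Radial and Meshed Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Flexibility regions (FRs) for TSO--DSO coordination are usually obtained by computing feasible boundary points and assuming that the enclosed area is feasible too. This paper establishes conditions under which this step is valid for the exact AC model. The setting is a balanced radial or meshed network with one slack bus, compact convex resource sets, and a standard loading index below $3/16$. First, every interface power enclosed by feasible points is shown to be exactly deliverable within the resource limits. The violation of voltage and current limits is explicitly bounded and is of second order in the flexible powers. Tightening these limits accordingly makes the whole enclosed area feasible, and a finite set of samples then yields a certified convex polygon. Second, under an additional reserve condition, the exact FR is star-shaped, so that it has no holes even without tightening. This also holds with time-coupled resources. Finally, radial networks are constructed whose FRs have holes at arbitrarily light loading. They show that the second-order voltage bound is optimal up to a constant, and that deciding interior feasibility given a feasible boundary is $\Pi_2^p$-hard for binary-encoded data.
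\end{abstract}

\section{Introduction}

A distribution system operator (DSO) that offers services to a transmission system operator (TSO) has to state which active and reactive power exchanges it can realize at their interface. This set is the flexibility region (FR). It is the planar image of a high-dimensional nonconvex set, and in practice it is known only through finitely many of its points. The TSO, however, may request any point of the area that these points surround. The reliability of the offer therefore depends on whether feasibility propagates from the boundary to the interior.

\subsection{Interior Feasibility Problems}

Random sampling \cite{heleno} and directional tracing by nonlinear optimal power flow (OPF) \cite{silva,capitanescu} return feasible points but give no information about the points between them. This matters because FRs can be nonconvex \cite{pozo} or disconnected \cite{prionistis}. Several approaches provide guarantees of other kinds. Convex restrictions \cite{lee} certify a set of injections around a given operating point. Predictor--corrector surrogates \cite{dai} cover meshed and multi-period models with local error bounds. Dynamic programming on trees \cite{dvijotham} returns approximately feasible solutions, whereas exact feasibility of a single request is NP-hard on trees \cite{lehmann}.

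The closest result is due to Liu and Paolone \cite{liu}. For radial networks, they trace a curve with a losses-regularized version of the augmented relaxed OPF of \cite{nick}. Under sufficient conditions for exactness, they prove by a winding-number argument that the area inside this curve is AC feasible. Their argument needs a curve that contracts continuously through exact solutions of the relaxation. It does not apply to the boundary of the true FR, to points returned by a nonlinear solver, or to meshed networks, and it certifies the continuous curve rather than the sampled polygon. It thus leaves open whether the true FR contains the points that it encloses.

The difficulty is that neighboring boundary points may be realized by very different dispatches. A closed curve of feasible interface powers then need not come from a closed curve of feasible dispatches, so there is no loop to contract.

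\subsection{Contribution of the Paper}

This paper treats the exact FR directly. The results concern balanced networks of any size and topology, with compact convex resource sets, under conditions \eqref{A1} and \eqref{A2} below. The first bounds the loading index of \cite{wang}, and the second excludes low-voltage solutions.

\begin{enumerate}
\item \textit{Interior feasibility:} Every point enclosed by the FR is exactly deliverable with a second-order violation of the network limits (Theorem~\ref{thm-main}). Every point enclosed by the FR of correspondingly tightened limits is feasible. If the network limits exclude no dispatch, the FR has no holes (Corollary~\ref{cor-holes}).

\item \textit{Star-shapedness:} If the resources have a reserve of the order of the losses in every direction while keeping a margin to the network limits, the exact FR is star-shaped. This includes multi-period FRs (Theorem~\ref{thm-star}).

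\item \textit{Holes and hardness:} Without tightening or reserve, holes can occur at arbitrarily light loading, and interior feasibility is $\Pi_2^p$-hard (Theorem~\ref{thm-holes}).

\item \textit{Certified construction from samples:} Finitely many points that satisfy the tightened limits, however obtained, give an explicit convex inner approximation (Corollary~\ref{cor-polygon}).
\end{enumerate}

The proof of Theorem~\ref{thm-main} views the FR as a nonlinear Minkowski sum and moves the resources in the order of their directions. Sorting by direction is the classical way to add convex polygons. Karasev \cite{karasev} used it to prove that ordinary Minkowski sums of mildly nonconvex planar sets have no holes. His result does not apply here, because the AC map is not additive and the network limits couple the resources.

\section{Problem Statement}

\subsection{Notations and Definitions}

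Bus $0$ is the slack bus, with fixed voltage $V_0>0$, and $\mathcal L=\{1,\dots,L\}$ collects the other buses. We write $j=\sqrt{-1}$, $a^*$ for the complex conjugate, and $\langle a,b\rangle=\Re(ab^*)$. The product $\circ$, quotients, moduli, and inequalities of vectors and matrices are entrywise. The closed disk of radius $r$ about the origin is $B_r$.

The branches are reciprocal and may have shunts, so the nodal admittance matrix $\mathbf Y$ is symmetric. As in \cite{wang}, we assume that $\mathbf Z=\mathbf Y_{\mathcal{LL}}^{-1}$ exists and that the no-load voltages $W=-\mathbf Z\mathbf Y_{\mathcal L0}V_0$ are nonzero. If $I$ denotes the absorbed nodal currents, the voltages are $V=W-\mathbf ZI$ and the absorbed powers are $s=V\circ I^*$. Define
$$
u_l=\frac{V_l}{W_l},\quad w_l=W_lI_l^*,\quad
\tilde{\mathbf Z}_{lm}=\frac{\mathbf Z_{lm}}{W_lW_m^*},\quad
\phi_l=\frac{W_l^*}{W_l}.
$$
The power flow equations and the power $y=P+jQ$ imported from the TSO are then
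\begin{subequations}\label{eq-pf}
\begin{align}
s&=u\circ w,\qquad u=\mathbf 1-\tilde{\mathbf Z}w^*,\label{eq-pf-a}\\
y&=y_0+\phi^\top w,\label{eq-pf-b}
\end{align}
\end{subequations}
where $y_0$ is the no-load import. Equation \eqref{eq-pf-b} follows from $\mathbf Y_{0\mathcal L}\mathbf Z=-W^\top/V_0$. Note that $|\phi_l|=1$ and that $\mathbf M:=|\tilde{\mathbf Z}|$ is symmetric.

A \emph{dispatch} is a point of $\mathcal S=\prod_l\mathcal S_l$, where each resource set $\mathcal S_l\subset\mathbb C$ is nonempty, compact, and convex. This includes fixed loads, boxes, disks, and segments.

The \emph{network limits} are written as $h_b\le0$, where $b$ ranges over a finite set and $h_b$ has one of the forms
\begin{equation}\label{eq-limits}
|u_l|-\frac{\sqrt{v^{\max}}}{|W_l|},\quad
\frac{\sqrt{v^{\min}}}{|W_l|}-|u_l|,\quad
|I^{\rm br}_b|-\bar I_b .
\end{equation}
Here $v^{\min}$ and $v^{\max}$ are squared voltage limits, and $I_b^{\rm br}$ is a branch terminal current with ampacity $\bar I_b$. Voltage violations are thus measured relative to the no-load voltage. Each limited phasor equals a constant plus $\sum_m\mathbf T_{bm}w_m^*$ for a fixed matrix $\mathbf T$. For a voltage limit at bus $l$, we have $|\mathbf T_{bm}|=\mathbf M_{lm}$.

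The exact FR is
$$
\YAC=\{y:\ \eqref{eq-pf}\text{ holds with }s\in\mathcal S\text{ and all }h_b\le0\}.
$$
A point $y$ is \emph{enclosed} by $\mathcal X\subset\mathbb C$ if every closed ray starting at $y$ meets $\mathcal X$. In particular, $\mathcal X$ encloses every point around which a closed curve in $\mathcal X$ has nonzero winding number. It also encloses its \emph{holes}, i.e., the bounded components of its complement.

\subsection{Loading Conditions and Explicit Constants}

Let $s_l^{\max}=\max_{s_l\in\mathcal S_l}|s_l|$. We assume throughout that
\begin{align}
&\xi:=\|\mathbf Ms^{\max}\|_\infty<3/16,\tag{A1}\label{A1}\\
&\sqrt{v^{\min}}\ge|W_l|/2,\quad\forall l\in\mathcal L.\tag{A2}\label{A2}
\end{align}
For comparison, $\xi<1/4$ is the solvability condition of \cite[Cor.~1]{wang}. Let $\sigma=(1-\sqrt{1-4\xi})/2$, so that $\sigma(1-\sigma)=\xi$ and $\sigma<1/4$. The number $\sigma$ bounds the relative deviation of the voltages from their no-load values.

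Set $w^{\max}=s^{\max}/(1-\sigma)$, so that $\mathbf Mw^{\max}\le\sigma\mathbf 1$, and define
$$
\mathbf N=\big((1-\sigma)\mathbf I-\operatorname{diag}(w^{\max})\mathbf M\big)^{-1}.
$$
By symmetry of $\mathbf M$, the induced $1$-norm of $\operatorname{diag}(w^{\max})\mathbf M$ is $\sigma$. The Neumann series therefore gives $\mathbf N\ge0$ and $\|\mathbf N\|_1\le1/(1-2\sigma)$.

Fix any reference dispatch $\hat s\in\mathcal S$, and let $\Delta_l=\max_{s_l\in\mathcal S_l}|s_l-\hat s_l|$ be the flexible power at bus $l$. The results use the following constants:
\begin{gather}
d=\mathbf N\Delta,\quad \nu=\mathbf Md,\quad \kappa=\|\nu\|_\infty,\quad E=\mathbf N(\nu\circ d),\notag\\
\delta=\frac{1}{1-2\sigma}\min\Big\{2\sigma,\ \frac{2\kappa}{1-4\sigma}\Big\}<1.\label{eq-delta}
\end{gather}
The lemmas below show that $\kappa$ bounds the voltage swing caused by the flexible powers, and that $\delta$ bounds the variation of the marginal losses. For each limit, let
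\begin{equation}\label{eq-eps}
\omega_b=\sum_m|\mathbf T_{bm}|d_m,\qquad
\varepsilon_b=\sum_m|\mathbf T_{bm}|E_m+\varepsilon_b',
\end{equation}
where $\varepsilon_b'=\nu_l^2/(2-2\sigma)$ for the lower voltage limit at bus $l$, and $\varepsilon_b'=0$ otherwise.

For $\zeta\ge0$, multiplying the identity $(1-\sigma)\mathbf N\zeta=\zeta+w^{\max}\circ\mathbf{MN}\zeta$ by $\mathbf M$ gives $\|\mathbf{MN}\zeta\|_\infty\le\|\mathbf M\zeta\|_\infty/(1-2\sigma)$. Hence
\begin{equation}\label{eq-kappa}
\kappa\le\|\mathbf M\Delta\|_\infty/(1-2\sigma),
\end{equation}
and every voltage limit satisfies
\begin{equation}\label{eq-eps-v}
\omega_b\le\kappa,\qquad
\varepsilon_b\le\Big(\frac1{1-2\sigma}+\frac1{2-2\sigma}\Big)\kappa^2 .
\end{equation}

\subsection{Power Flow Estimates}

The first lemma follows the fixed-point argument of \cite{wang}. Let $\mathcal W=\{w:|w|\le w^{\max}\}$. For $w\in\mathcal W$, the vector $u=\mathbf 1-\tilde{\mathbf Z}w^*$ satisfies $\|u-\mathbf 1\|_\infty\le\sigma$.

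\begin{lemma}\label{lem-pf}
For each $s\in\mathcal S$, \eqref{eq-pf-a} has exactly one solution with $\min_l|u_l|\ge1/2$. This solution $w(s)$ lies in $\mathcal W$ and extends smoothly to a neighborhood of $\mathcal S$. Moreover, for all $w,w'\in\mathcal W$ with associated voltages $u,u'$,
\begin{equation}\label{eq-stab}
|w-w'|\le\mathbf N\,|u\circ w-u'\circ w'|.
\end{equation}
\end{lemma}

\begin{IEEEproof}
On $\{\min_l|u_l|\ge1/2\}$, the map $u\mapsto\mathbf 1-\tilde{\mathbf Z}(s/u)^*$ has Lipschitz constant at most $4\xi<1$ in the maximum norm. It maps $\{\|u-\mathbf 1\|_\infty\le\sigma\}$ into itself, because $\xi/(1-\sigma)=\sigma$. This gives existence, uniqueness, and $w=s/u\in\mathcal W$.

The derivative of $w\mapsto u\circ w$ is the real-linear map $\mathbf J_w\zeta=u\circ\zeta-w\circ\tilde{\mathbf Z}\zeta^*$. By symmetry of $\mathbf M$,
\begin{equation}\label{eq-J}
\|\mathbf J_w\zeta-\zeta\|_1\le2\sigma\|\zeta\|_1,\qquad w\in\mathcal W.
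\end{equation}
Thus $\mathbf J_w$ is invertible, and the inverse function theorem gives smooth local solution branches. They agree by the uniqueness argument, which remains valid near $\mathcal S$.

Finally, $u\circ w-u'\circ w'=u\circ(w-w')+(u-u')\circ w'$ implies
$$
(1-\sigma)|w-w'|\le|u\circ w-u'\circ w'|+w^{\max}\circ\mathbf M|w-w'|.
$$
Since $\mathbf N\ge0$, this yields \eqref{eq-stab}.
\end{IEEEproof}

We may therefore regard $h_b$ as a continuous function of $s$ and define $F(s)=y_0+\phi^\top w(s)$. By \eqref{A2},
$$
\YAC=F\big(\{s\in\mathcal S:h_b(s)\le0\ \forall b\}\big),
$$
which is compact. If $\hat w,\hat u$ correspond to $\hat s$, then \eqref{eq-stab} gives
\begin{equation}\label{eq-radius}
|w(s)-\hat w|\le d,\qquad|u(s)-\hat u|\le\nu,\qquad s\in\mathcal S.
\end{equation}

Let $o_b$ be any upper bound on $\max_{\mathcal S}h_b$. By \eqref{eq-radius}, one can take $o_b=h_b(\hat s)+\omega_b$, which is at most $2\omega_b$ whenever $\YAC\ne\emptyset$. A limit is called \emph{redundant} if $o_b\le0$.

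\begin{lemma}[Marginal losses]\label{lem-sens}
Let $\partial_lF(s):\mathbb C\to\mathbb C$ be the real-linear derivative of $F$ with respect to $s_l$. There are invertible real-linear maps $A_l$, independent of $s$, such that
\begin{equation}\label{eq-sens}
|\partial_lF(s)a-A_la|\le\delta|A_la|,\qquad s\in\mathcal S,\ a\in\mathbb C.
\end{equation}
\end{lemma}

\begin{IEEEproof}
We have $F'(s)=\phi^\top\mathbf J_w^{-1}$. By \eqref{eq-J}, $\|\mathbf J_w^{-1}\|_1\le1/(1-2\sigma)$ and
\begin{equation}\label{eq-sens0}
|\partial_lF(s)a-\phi_la|\le\frac{2\sigma}{1-2\sigma}|a|.
\end{equation}
If the minimum in \eqref{eq-delta} is attained by the first term, take $A_la=\phi_la$.

Otherwise take $A_l=\partial_lF(\hat s)$. By \eqref{eq-radius}, $\|\mathbf J_w-\mathbf J_{\hat w}\|_1\le2\kappa$, so the left side of \eqref{eq-sens} is at most $2\kappa|a|/(1-2\sigma)^2$. By \eqref{eq-sens0}, $|A_la|\ge(1-4\sigma)|a|/(1-2\sigma)$. These two bounds give \eqref{eq-sens}.
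\end{IEEEproof}

\begin{lemma}[Averaging of dispatches]\label{lem-avg}
For every finite convex combination $\bar s=\sum_n\lambda_ns^n$ of dispatches,
\begin{align}
h_b(\bar s)&\le\sum_n\lambda_nh_b(s^n)+\chi\varepsilon_b,\label{eq-avg-h}\\
\Big|F(\bar s)-\sum_n\lambda_nF(s^n)\Big|&\le\chi\|E\|_1\label{eq-avg-F}
\end{align}
hold with $\chi=1$. For two dispatches with weights $1-t$ and $t$, they hold with $\chi=4t(1-t)$.
\end{lemma}

\begin{IEEEproof}
Let $\bar w$ and $\bar u$ be the weighted averages of $w^n=w(s^n)$ and $u^n=u(s^n)$. Then $\bar w\in\mathcal W$ and $\bar u=\mathbf 1-\tilde{\mathbf Z}\bar w^*$. In both cases, \eqref{eq-radius} bounds the variances:
$$
\sum_n\lambda_n|w_l^n-\bar w_l|^2\le\chi d_l^2,\qquad
\sum_n\lambda_n|u_l^n-\bar u_l|^2\le\chi\nu_l^2 .
$$
Since $\bar s-\bar u\circ\bar w=\sum_n\lambda_n(u^n-\bar u)\circ(w^n-\bar w)$, the Cauchy--Schwarz inequality gives $|\bar s-\bar u\circ\bar w|\le\chi\,\nu\circ d$. By \eqref{eq-stab},
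$$
|w(\bar s)-\bar w|\le\chi E .
$$
This proves \eqref{eq-avg-F}. It also proves \eqref{eq-avg-h} for the upper voltage and ampacity limits, which are convex in $w$.

For a lower voltage limit, let $a=\sum_n\lambda_n|u_l^n|$. Then $a^2\le\sum_n\lambda_n|u_l^n|^2\le|\bar u_l|^2+\chi\nu_l^2$. Both $a$ and $|\bar u_l|$ are at least $1-\sigma$, so $a-|\bar u_l|\le\chi\varepsilon_b'$. Together with $|u_l(\bar s)-\bar u_l|\le\chi(\mathbf ME)_l$, this gives \eqref{eq-avg-h}.
\end{IEEEproof}

\section{Interior Feasibility Conditions for the Exact Flexibility Region}

\subsection{Feasibility of Enclosed Points}

The main result applies to an arbitrary set of dispatches. The set need not be connected, and its points need not solve any optimization problem.

\begin{theorem}[Interior feasibility]\label{thm-main}
Assume \eqref{A1} and \eqref{A2}. Let $\mathcal D\subseteq\mathcal S$ be nonempty, let $\bar h_b=\sup_{\mathcal D}h_b$, and let $y\in\mathbb C$.
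\begin{enumerate}
\item Let $c\in(\delta,1]$ and $\alpha=\arcsin(\delta/c)$. Suppose that $y\in F(\mathcal D)$, or that every open sector with apex $y$ and opening $\pi-2\alpha$ meets $F(\mathcal D)$. Then there is $s\in\mathcal S$ with
\begin{equation}\label{eq-main}
F(s)=y,\quad h_b(s)\le(1-c)\bar h_b+c\,o_b+\varepsilon_b\quad\forall b.
\end{equation}
\item If $y$ is enclosed by $F(\mathcal D)$, there is $s\in\mathcal S$ satisfying \eqref{eq-main} with $c=\delta$.
\item Every point enclosed by $\YAC$ is delivered by a dispatch with $h_b\le2\delta\omega_b+\varepsilon_b$ for all $b$. If $\sigma\le0.1$, this bound is at most $11\kappa^2$ for every voltage limit.
\end{enumerate}
\end{theorem}

For fixed $\sigma$, both $\delta$ and $\omega_b$ are of first order in $\Delta$, and $\varepsilon_b$ is of second order. The bound in Item~3) is therefore of second order in the flexible powers.

The proof relies on two planar lemmas. The first limits how far a map can wind around a point that it omits.

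\begin{lemma}[Angular barrier]\label{lem-barrier}
Let $G:[0,1]^m\to\mathbb C\setminus\{0\}$ be continuously differentiable and let $\alpha\in[0,\pi/2)$. Suppose that there are nonzero $a_1,\dots,a_m\in\mathbb C$ with
$$
|\partial G/\partial t_k-a_k|\le|a_k|\sin\alpha\quad\text{on }[0,1]^m,\ \forall k.
$$
Then every continuous argument $\theta$ of $G$ satisfies $\max\theta-\min\theta\le\pi+2\alpha$.
\end{lemma}

\begin{IEEEproof}
Consider the map of the cube whose $k$-th component is $t_k-\langle G(t),a_k\rangle$, clipped to $[0,1]$. By Brouwer's theorem it has a fixed point $t^\circ$. If $\langle G(t^\circ),a_k\rangle$ is positive then $t_k^\circ=0$, and if it is negative then $t_k^\circ=1$. Hence
\begin{equation}\label{eq-vi}
\big\langle G(t^\circ),(t_k-t_k^\circ)a_k\big\rangle\ge0,\qquad t\in[0,1]^m,\ \forall k.
\end{equation}
Rotate the plane and shift $\theta$ so that $\theta(t^\circ)=0$. It suffices to show that $|\theta(t)|\le\pi/2+\alpha$ for every $t$.

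Fix $t$. By \eqref{eq-vi}, each nonzero $(t_k-t_k^\circ)a_k$ has an argument $\gamma_k\in[-\pi/2,\pi/2]$. Travel from $t^\circ$ to $t$ by changing one coordinate at a time, in order of increasing $\gamma_k$. While coordinate $k$ moves, the velocity $\dot G$ has an argument $\psi\in[\gamma_k-\alpha,\gamma_k+\alpha]$. Since $\dot\theta=|\dot G|\sin(\psi-\theta)/|G|$,
\begin{equation}\label{eq-barrier}
\dot\theta\le0\quad\text{whenever}\quad\gamma_k+\alpha\le\theta\le\gamma_k+\pi-\alpha .
\end{equation}
Let $\bar\theta_k=\max\{0,\gamma_k+\alpha\}$. Because $\gamma_k\ge-\pi/2$ and $\alpha<\pi/2$, we have $\gamma_k+\alpha\le\bar\theta_k<\gamma_k+\pi-\alpha$. By \eqref{eq-barrier}, $\theta$ cannot cross the level $\bar\theta_k$ upward during this move.

The path starts at $\theta=0$, and the levels $\bar\theta_k$ are nonnegative and nondecreasing along it. By induction over the moves, $\theta(t)\le\pi/2+\alpha$.

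Changing the coordinates in order of decreasing $\gamma_k$ gives $\theta(t)\ge-\pi/2-\alpha$ by the mirror argument. Both paths end at the same value $\theta(t)$, since $\theta$ is a function on the cube.
\end{IEEEproof}

Moving each resource separately over its full range could violate the network limits by a large amount. The second lemma shows that only a fraction $c$ of each move has to be made separately.

\begin{lemma}[Splitting]\label{lem-split}
Let $\zeta_1,\dots,\zeta_n\in\mathbb C\setminus\{0\}$ and $c\in(0,1]$. There are nonzero vectors $g^1,\dots,g^m\ge0$ in $\mathbb R^n$ with $\sum_kg^k=\mathbf 1$ such that
\begin{equation}\label{eq-split}
\Big|\sum_lg_l^k\zeta_l\Big|\ge c\sum_lg_l^k|\zeta_l|,\qquad\forall k,
\end{equation}
and such that, for every $t\in[0,1]^m$,
\begin{equation}\label{eq-tube}
\sum_kt_kg^k=(1-c)\tau\mathbf 1+c\rho
\end{equation}
for some $\tau\in[0,1]$ and $\rho\in[0,1]^n$.
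\end{lemma}

\begin{IEEEproof}
Scale so that $\sum_l|\zeta_l|=1$, and let $U=\sum_l\zeta_l$. If $|U|\ge c$, take $m=1$ and $g^1=\mathbf 1$. Otherwise take $m=n$ and define
$$
\beta_k=\frac{\langle U,\zeta_k\rangle}{c|\zeta_k|}\in(-1,1),\qquad
\lambda_k=\frac{|\zeta_k|(1+\beta_k)}{1+|U|^2/c}.
$$
Then $\lambda_k>0$, $\sum_k\lambda_k=1$, and $\lambda_k(1-\beta_k)\le|\zeta_k|$. Set $g^k=ce_k+(1-c)\lambda_k\mathbf 1$, where $e_k$ is the $k$-th unit vector. These vectors sum to $\mathbf 1$, and \eqref{eq-tube} holds with $\tau=\sum_k\lambda_kt_k$ and $\rho=t$.

Projecting on the direction of $\zeta_k$ and using $\lambda_k\beta_k\ge\lambda_k-|\zeta_k|$, we obtain
\begin{align*}
|c\zeta_k+(1-c)\lambda_kU|
&\ge c\big(|\zeta_k|+(1-c)\lambda_k\beta_k\big)\\
&\ge c\big(c|\zeta_k|+(1-c)\lambda_k\big),
\end{align*}
which is \eqref{eq-split}.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm-main}, Item~1)]
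Consider the convex set
$$
\mathcal C=(1-c)\conv\mathcal D+c\,\mathcal S,\qquad\mathcal D\subseteq\mathcal C\subseteq\mathcal S.
$$
By Lemma~\ref{lem-avg}, every $s\in\mathcal C$ satisfies the inequalities in \eqref{eq-main}. It remains to show that $y\in F(\mathcal C)$. Suppose not. Then $F-y$ does not vanish on the convex set $\mathcal C$, so it has a continuous argument $\theta$ there.

Take distinct $s,s'\in\mathcal D$ and disregard the buses at which they agree. Apply Lemma~\ref{lem-split} to $\zeta_l=A_l(s_l'-s_l)$, and define
$$
s(t)=s+\Big(\sum_kt_kg^k\Big)\circ(s'-s),\qquad t\in[0,1]^m .
$$
Then $s(0)=s$ and $s(\mathbf 1)=s'$. By \eqref{eq-tube},
$$
s(t)=(1-c)\big[s+\tau(s'-s)\big]+c\big[s+\rho\circ(s'-s)\big].
$$
The first bracket lies in $\conv\mathcal D$. The second lies in $\mathcal S$, because $\mathcal S$ is a product of convex sets. Hence $s(t)\in\mathcal C$, and $G(t)=F(s(t))-y$ does not vanish.

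Let $a_k=\sum_lg_l^k\zeta_l$, which is nonzero by \eqref{eq-split}. By \eqref{eq-sens} and \eqref{eq-split},
$$
\Big|\frac{\partial G}{\partial t_k}-a_k\Big|\le\delta\sum_lg_l^k|\zeta_l|\le\frac\delta c|a_k|=|a_k|\sin\alpha .
$$
Lemma~\ref{lem-barrier} now gives $|\theta(s)-\theta(s')|\le\pi+2\alpha$.

Since $s$ and $s'$ were arbitrary, $\theta(\mathcal D)$ lies in a closed interval of length $\pi+2\alpha$. The complementary open sector has opening $\pi-2\alpha$ and misses $F(\mathcal D)$. Moreover, $y\notin F(\mathcal D)$. This contradicts the hypothesis.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm-main}, Items~2) and~3)]
An enclosed point satisfies the hypothesis of Item~1) for every $c\in(\delta,1]$. Let $c$ decrease to $\delta$ and take a convergent subsequence of the resulting dispatches in the compact set $\mathcal S$. This proves Item~2).

For Item~3), let $\mathcal D$ be the set of all feasible dispatches, so that $\bar h_b\le0$, and take $o_b=2\omega_b$. If $\sigma\le0.1$, then \eqref{eq-delta} and \eqref{eq-eps-v} give $\delta\le4.2\kappa$ and $\varepsilon_b\le1.9\kappa^2$ for the voltage limits. Their violation is thus at most $(8.4+1.9)\kappa^2\le11\kappa^2$.
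\end{IEEEproof}

The violation can be removed by tightening the limits in advance. For $c\in[\delta,1)$, let $\mathcal Y^{(c)}\subseteq\YAC$ be the FR obtained by replacing every non-redundant limit with
\begin{equation}\label{eq-tight}
h_b(s)\le-\mu_b(c),\qquad\mu_b(c):=\frac{c\,o_b+\varepsilon_b}{1-c}.
\end{equation}
If all limits are redundant, we also allow $c=1$ and set $\mathcal Y^{(1)}=\YAC$.

\begin{corollary}\label{cor-holes}
Under \eqref{A1} and \eqref{A2}, every point enclosed by $\mathcal Y^{(\delta)}$ belongs to $\YAC$. If all network limits are redundant, $\YAC$ is connected and has no holes. In that case, every $y\notin\YAC$ is the apex of an open sector of opening $\pi-2\arcsin\delta$ that is disjoint from $\YAC$.
\end{corollary}

\begin{IEEEproof}
Apply Item~2) to the dispatches that satisfy \eqref{eq-tight} with $c=\delta$. The bound in \eqref{eq-main} is then nonpositive for the non-redundant limits, and the redundant limits hold on all of $\mathcal S$. If all limits are redundant, $\YAC=F(\mathcal S)$ is connected, and Item~1) with $\mathcal D=\mathcal S$ and $c=1$ gives the sector.
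\end{IEEEproof}

The second part uses only \eqref{eq-sens} with $\delta<1$. For general smooth maps, this threshold cannot be raised. Indeed, for any $a>0$, the map $F(t)=ae^{jt}$ on the segment $[0,2\pi]$ satisfies $|F'-1|\le1+a$, and its image is a circle.

\subsection{Impact of a Flexibility Reserve}

Theorem~\ref{thm-main} covers arbitrarily thin FRs and networks with no operating margin. When a reserve is available, the exact FR has no holes even if the network limits are binding on its boundary. Define
\begin{gather*}
\mathcal R=\{s\in\mathcal S:h_b(s)\le-5\varepsilon_b\text{ for all non-redundant }b\},\\
\mathcal K=\{y:y+B_r\subseteq\conv F(\mathcal R)\},\qquad r=4\|E\|_1 .
\end{gather*}
The set $\mathcal K$ is convex. Since $r\le4d^\top\mathbf Md/(1-2\sigma)$, the radius $r$ is of the order of the losses caused by the flexible powers alone. Finitely many points of $F(\mathcal R)$ whose convex hull contains a disk of radius $r$ show that $\mathcal K\ne\emptyset$.

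\begin{theorem}[Star-shapedness]\label{thm-star}
Assume \eqref{A1}, \eqref{A2}, and $\mathcal K\ne\emptyset$.
\begin{enumerate}
\item For every $y\in\YAC$, we have $\conv(\mathcal K\cup\{y\})\subseteq\YAC$. In particular, $\YAC$ is star-shaped and contains every point that it encloses.
\item The inclusion in Item~1) also holds for the $T$-period FR in $\mathbb C^T$ of any compact convex resource set $\mathcal S\subset\mathbb C^{LT}$. Here \eqref{A1} and the constants are evaluated in each period on the product of the nodal projections of $\mathcal S$, and $B_r$ is replaced by the product of the $T$ resulting disks.
\end{enumerate}
\end{theorem}

\begin{IEEEproof}
Fix $y^\circ\in\mathcal K$ and a feasible dispatch $s$. We first show that the interface power can move from $F(s)$ toward $y^\circ$. Let $\Lambda(s')=F(s)+F'(s)(s'-s)$. Divide the two-point form of \eqref{eq-avg-F} by $t$ and let $t\downarrow0$. This gives $|\Lambda(s')-F(s')|\le r$ for all $s'\in\mathcal S$. Therefore
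$$
y^\circ+B_r\subseteq\conv F(\mathcal R)\subseteq\Lambda(\conv\mathcal R)+B_r .
$$
The set $\Lambda(\conv\mathcal R)$ is compact and convex. Comparing support functions shows that $y^\circ=\Lambda(s')$ for some $s'\in\conv\mathcal R$.

For every non-redundant limit, \eqref{eq-avg-h} gives $h_b(s')\le-4\varepsilon_b$. Its two-point form then gives
$$
h_b\big(s+t(s'-s)\big)\le-4t\varepsilon_b+4t(1-t)\varepsilon_b\le0 .
$$
Thus the segment from $s$ to $s'$ is feasible, and its image leaves $F(s)$ with velocity $y^\circ-F(s)$. We have shown that, as $t\downarrow0$,
\begin{equation}\label{eq-tangent}
\operatorname{dist}\big(p+t(y^\circ-p),\YAC\big)=o(t),\qquad\forall p\in\YAC .
\end{equation}

We conclude by Nagumo's invariance argument \cite{nagumo}. For $y\in\YAC$, let $y(\tau)=y^\circ+e^{-\tau}(y-y^\circ)$ and $f(\tau)=\operatorname{dist}(y(\tau),\YAC)$. Applying \eqref{eq-tangent} at a point $p$ nearest to $y(\tau)$ gives $f(\tau+t)\le(1-t)f(\tau)+o(t)$. The continuous function $f$ thus has a nonpositive upper right derivative, and $f(0)=0$. Hence $f\equiv0$.

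Since $\YAC$ is closed, it contains the segment $[y,y^\circ]$. This proves the inclusion. If a point lies outside $\YAC$, the ray from it pointing away from $y^\circ$ misses $\YAC$, so the point is not enclosed.

For Item~2), apply Lemma~\ref{lem-avg} in each period. The remaining steps use only compactness and convexity of $\mathcal S$ and hold in any dimension.
\end{IEEEproof}

\subsection{Holes in Lightly Loaded Networks}

No bound on the loading alone can exclude holes, even for radial networks with box-constrained resources.

\begin{theorem}[Holes and hardness]\label{thm-holes}
\begin{enumerate}
\item For every $\eta\in(0,1/20]$, there is a 4-node radial network with box resource sets, satisfying \eqref{A2} and $\xi\le1.01\eta$, whose FR contains the boundary of a square but not its center. Every dispatch that delivers the center violates a voltage limit by more than $\kappa^2/400$ or an ampacity by more than $10\%$.
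\item Consider radial networks with box resource sets and binary-encoded rational data that satisfy \eqref{A1} and \eqref{A2}. Given such a network and a rectangle whose boundary is promised to lie in $\YAC$, it is $\Pi_2^p$-hard to decide whether the whole rectangle lies in $\YAC$.
\end{enumerate}
\end{theorem}

\begin{IEEEproof}[Proof of Theorem~\ref{thm-holes}, Item~1)]
Let $V_0=1$, $v^{\min}=0.81$, and $v^{\max}=1+\eta^2$. Connect each bus directly to the slack bus by a line of impedance $z$ without shunts. On each such lateral, $V=1-zI$, $s=p+jq=VI^*$, and the import is $I^*$. The FR is the Minkowski sum of the FRs of the laterals. We use three types.

\emph{Lateral $\mathsf P(a)$, $a>0$.} Take $z=j\eta/a$, $p\in[-a,a]$, $q=-\eta a$, and ampacity $2a$. Write $|V|^2=1+\eta^2+t$. The power flow equation gives $V=|V|^2+z^*s=1+t-j\eta p/a$. Consequently,
\begin{equation}\label{eq-gadget}
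t+t^2=\eta^2(1-p^2/a^2),\qquad I^*=p-jat/\eta .
\end{equation}
Since $|V|\ge1/2$ implies $t>-1$, we have $t\ge0$. The upper voltage limit therefore forces $t=0$ and $p=\pm a$. Both values are feasible, so the FR is $\{-a,a\}$.

\emph{Lateral $\mathsf Q$.} Take $z=\eta$, $p=-\eta$, $q\in[-1,1]$, and ampacity $2$. This is the image of $\mathsf P(1)$ under the symmetry $(z,s,V,y)\mapsto(jz^*,js^*,V^*,jy^*)$ of the equations. Its FR is $\{-j,j\}$.

\emph{Lateral $\mathsf D$.} Take $z=\eta^2/4$, $p,q\in[-2,2]$, and ampacity $6/5$. Every current with $|I|\le6/5$ gives $|V-1|\le0.3\eta^2$ and $|s|<2$, and is therefore feasible. The FR is $B_{6/5}$.

The network with laterals $\mathsf P(1)$, $\mathsf Q$, and $\mathsf D$ has $\xi=\eta\sqrt{1+\eta^2}$ and
$$
\YAC=\{\pm1\pm j\}+B_{6/5}.
$$
This set contains the boundary of $[-1,1]^2$. It does not contain the origin, since $\sqrt2>6/5$.

Take $\hat s$ at the centers of the boxes. Then \eqref{eq-kappa} gives $\kappa^2\le\eta^2/(1-4\xi)\le4\eta^2/3$. Suppose that a dispatch exceeds the voltage limits by at most $\kappa^2/400\le\eta^2/300$ and the ampacities by at most $10\%$. Then $t\le\eta^2/100$ in \eqref{eq-gadget}. The imports of $\mathsf P(1)$ and $\mathsf Q$ are thus within $0.01$ of $\pm1$ and $\pm j$, respectively. The total import is within $0.02+1.32<\sqrt2$ of a corner of the square, so it is not zero.
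\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm-holes}, Item~2)]
We use the following result of Eggermont and Woeginger \cite{eggermont}, in the form used in \cite{caprara}. Given positive integers $x_1,\dots,x_n$, $R$, and $m\le n$, it is $\Sigma_2^p$-complete to decide whether some integer in $[R,R+2^m)$ is not a subset sum of the $x_i$.

We first pad the instance so that every second integer of an interval is a subset sum. Let
\begin{gather*}
H=2R(4n+2)+2\textstyle\sum_ix_i+2^{n+2},\\
H_1=(n+1)H+2R-1,\qquad H_2=nH+2R-1,\\
X=(n+1)H_2=nH_1+2R-1 .
\end{gather*}
The items of the first kind are $H_1$ and $H_1+2x_i$ for each $i=1,\dots,n$. The items of the second kind are $H_2$ and $H_2+2^i$ for each $i=1,\dots,n+1$. Let $\Sigma$ be the set of subset sums of all these items.

Consider a subset with $n_1$ items of the first kind and $n_2$ of the second. On division by $H$, its sum has quotient $(n+1)n_1+nn_2$. Every integer in $[X,X+2^{m+1}]$ has quotient $n(n+1)$. A sum in this interval therefore requires $(n_1,n_2)=(0,n+1)$ or $(n,0)$.

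The first case produces exactly the sums $X+\{0,2,\dots,2^{n+2}-2\}$. The second produces exactly the sums $X+2(x-R)+1$, where $x$ is a subset sum of the $x_i$. Thus $\Sigma$ contains every integer of the interval at an even offset from $X$. It contains all those at odd offsets if and only if every integer in $[R,R+2^m)$ is a subset sum of the $x_i$.

Now set $\eta=1/20$. Use one lateral $\mathsf P(a/2)$ for each item $a$, one lateral $\mathsf Q$, and one lateral $\mathsf D$. The matrix $\mathbf M$ is diagonal, so $\xi$ is the same as in Item~1). After a translation by half the total of the items,
$$
\YAC=\Sigma+\{\pm j\}+B_{6/5}.
$$
Consider the rectangle $[X,X+2^{m+1}]\times[-1,1]$. Because of the even offsets, each point of its boundary is within distance $1$ of a disk center and is feasible.

If all odd offsets are present, each point of the rectangle is within $\sqrt{5}/2<6/5$ of a center. If one is missing, the corresponding point of the real axis is at distance at least $\sqrt2$ from every center. This is a polynomial reduction from the complement of the problem of \cite{eggermont}.
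\end{IEEEproof}

Consequently, unless the polynomial hierarchy collapses, no polynomial-size certificate that is checkable in polynomial time can cover all instances with a feasible interior.

\section{Explicit FR Construction}

\subsection{Certification of a Sampled Boundary}

Item~1) of Theorem~\ref{thm-main} applies to finite sets. It therefore accounts for the discretization of a traced boundary.

\begin{corollary}\label{cor-polygon}
Assume \eqref{A1} and \eqref{A2}. Let $c\in(\delta,1)$, or $c=1$ if all limits are redundant, and let $\alpha=\arcsin(\delta/c)$. Let $\Gamma$ be a closed polygonal curve with vertices in $\mathcal Y^{(c)}$ and edge lengths $\ell_1,\dots,\ell_N$.
\begin{enumerate}
\item If $\Gamma$ has nonzero winding number around $y$, and the distance from $y$ to the $n$-th edge exceeds $\frac12\ell_n\tan\alpha$ for every $n$, then $y\in\YAC$.
\item If $\Gamma$ bounds a convex polygon, move the line of each edge inward by $\frac12\ell_n\tan\alpha$. The intersection of the resulting open inner half-planes is a convex subset of $\YAC$, and so is its closure.
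\end{enumerate}
\end{corollary}

\begin{IEEEproof}
Suppose that $y$ is as in Item~1) but $y\notin\YAC$. Apply Theorem~\ref{thm-main} to dispatches that realize the vertices and satisfy \eqref{eq-tight}. It shows that some open sector with apex $y$ and opening $\pi-2\alpha$ contains no vertex.

Since $\Gamma$ winds around $y$, the bisector of this sector meets an edge, say the $n$-th. Both ends of that edge lie outside the sector, so the edge subtends an angle $\beta\ge\pi-2\alpha$ at $y$. By the inscribed angle theorem, $y$ lies on a circular arc over the edge, and all points of this arc are within $\frac12\ell_n\cot(\beta/2)\le\frac12\ell_n\tan\alpha$ of the edge. This is a contradiction. Item~2) follows from Item~1) and the closedness of $\YAC$.
\end{IEEEproof}

\subsection{FR Approximation Algorithm}

Algorithm~\ref{alg} summarizes the construction. The samples may come from a local nonlinear solver, from random sampling, or from a relaxation followed by a power flow calculation. Only their feasibility for \eqref{eq-tight} matters. The strip removed along an edge has a width proportional to the edge length, so it shrinks as the traced curve is sampled more densely.

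\begin{algorithm}[ht]
\caption{Certified FR approximation from samples}\label{alg}
\begin{algorithmic}[1]
\STATE \textbf{Input:} network, resource sets, reference dispatch $\hat s$
\STATE Check \eqref{A1} and \eqref{A2}; compute $\delta$, $\varepsilon_b$, and $o_b$
\STATE Choose $c\in(\delta,1)$ and set $\alpha\gets\arcsin(\delta/c)$
\STATE Generate dispatches $s^1,\dots,s^N$ that satisfy \eqref{eq-tight}
\STATE Join $F(s^1),\dots,F(s^N)$ cyclically, or take their convex hull if a convex set is required
\STATE \textbf{return} the set given by Corollary~\ref{cor-polygon}
\end{algorithmic}
\end{algorithm}

If a nonempty convex subset $\mathcal K'\subseteq\mathcal K$ is known, samples $y_n$ that satisfy only the original limits can be used as well. By Theorem~\ref{thm-star}, the union of the sets $\conv(\mathcal K'\cup\{y_n\})$ lies in $\YAC$.

\section{Numerical Example}

To indicate the size of the constants, consider any network satisfying \eqref{A2} with $\xi=0.07$, $\|\mathbf M\Delta\|_\infty=0.03$, and redundant ampacity limits. To first order, the voltages then deviate from their no-load values by at most $7\%$, and the flexible powers move them by at most $3\%$. Suppose that no dispatch exceeds a voltage limit by more than $o_b=0.02$. Table~\ref{tab} evaluates the formulas above, with $0.12$ used as an upper bound for $\delta$. The values hold for every network size and topology, and no simulation is involved.

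\begin{table}[ht]
\caption{Bounds for $\xi=0.07$, $\|\mathbf M\Delta\|_\infty=0.03$, and $o_b=0.02$.}
\label{tab}
\centering
\begin{tabular}{lc}
\toprule
Quantity & Upper bound\\
\midrule
Voltage swing $\kappa$ & $0.0354$\\
Variation of marginal losses $\delta$ & $0.12$\\
Voltage averaging error $\varepsilon_b$ & $0.00215$\\
Voltage violation at enclosed points, $\delta o_b+\varepsilon_b$ & $0.0046$\\
Tightening $\mu_b(c)$ for $c=0.17$ & $0.0067$\\
Edge offset for $c=0.17$ & $\ell_n/2$\\
Reserve radius $r$ & $0.197\,\|\Delta\|_1$\\
\bottomrule
\end{tabular}
\end{table}

Tightening the voltage limits by $0.7\%$ thus certifies every point inside a sampled polygon that is farther than $\ell_n/2$ from the $n$-th edge for all $n$.

The last row uses $r\le4\kappa\|\Delta\|_1/(1-2\sigma)^2$. Suppose in addition that $\hat s$ has a margin of $0.02$ to all voltage limits, and that each $\mathcal S_l$ contains the disk of radius $\Delta_l/4$ about $\hat s_l$. By \eqref{eq-stab}, dispatches in these disks move the voltages by at most $\kappa/4$. They belong to $\mathcal R$, because $\kappa/4+5\varepsilon_b<0.02$. By \eqref{eq-sens0}, they advance the interface power by at least $0.205\|\Delta\|_1>r$ along any prescribed direction. Hence $F(\hat s)\in\mathcal K$, and the exact FR is star-shaped about the reference point, although the voltage limits may be binding on its boundary.

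\section{Discussion}

Under \eqref{A1} and \eqref{A2}, the AC equations and convex resource sets can make an FR nonconvex, but they cannot create holes. Holes are caused by the network limits, and they are filled when these limits are relaxed by a second-order amount. With the stated tightening or reserve, this justifies the use of the area inside a boundary traced as in \cite{silva,capitanescu}. Compared with \cite{liu}, the guarantee covers meshed networks and finite samples, and it needs no exact relaxation.

Several limitations remain. Condition \eqref{A1} is sufficient and is not claimed to be sharp or to follow from the exactness conditions of \cite{liu}. It is evaluated over all dispatches, so it can be restrictive when the resources far exceed the network capacity. The tightened region may be empty if the network has almost no margin. The networks of Theorem~\ref{thm-holes} are of this kind and use purely resistive or reactive lines, and the hardness proof uses exponentially large numbers. Finally, Theorem~\ref{thm-main} relies on planar geometry, so the multi-period guarantee requires the reserve condition. Area retention on benchmark networks has not been measured.

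\section{Conclusion}

This paper established interior feasibility guarantees for the exact AC flexibility region of radial and meshed networks with convex resources under an explicit loading condition. Every enclosed request can be delivered exactly with a second-order violation of the network limits, and the order of the voltage bound is optimal. Tightened limits and finitely many samples give a certified convex inner approximation, while a sufficient reserve makes the exact region star-shaped. Without either provision, holes can occur and interior feasibility is $\Pi_2^p$-hard. Open problems include: 1) the largest admissible constant in \eqref{A1}; 2) multi-period guarantees without a reserve; 3) resources with discrete settings.

\begin{thebibliography}{99}

\bibitem{heleno}
M.~Heleno \emph{et al.}, ``Estimation of the flexibility range in the transmission-distribution boundary,'' in \emph{Proc. IEEE PowerTech}, Eindhoven, 2015.

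\bibitem{silva}
J.~Silva \emph{et al.}, ``Estimating the active and reactive power flexibility area at the TSO-DSO interface,'' \emph{IEEE Trans. Power Syst.}, vol.~33, no.~5, 2018.

\bibitem{capitanescu}
F.~Capitanescu, ``TSO--DSO interaction: Active distribution network power chart for TSO ancillary services provision,'' \emph{Electr. Power Syst. Res.}, vol.~163, 2018.

\bibitem{pozo}
D.~Pozo, ``TSO-DSO flexibility regions are non-convex,'' \emph{IEEE Trans. Power Syst.}, 2025.

\bibitem{prionistis}
G.~Prionistis \emph{et al.}, study of flexibility region discontinuity, 2025, as reported in \cite{liu}.

\bibitem{lee}
D.~Lee, H.~D. Nguyen, K.~Dvijotham, and K.~Turitsyn, ``Convex restriction of power flow feasibility sets,'' \emph{IEEE Trans. Control Netw. Syst.}, vol.~6, no.~3, 2019.

\bibitem{dai}
X.~Dai, Y.~Jiang, F.~Zahn, Y.~Guo, and V.~Hagenmeyer, ``Distributed coordination for transmission-distribution systems with nonlinear flexibility aggregation,'' arXiv:2608.06341, 2026.

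\bibitem{dvijotham}
K.~Dvijotham, M.~Chertkov, P.~Van~Hentenryck, M.~Vuffray, and S.~Misra, ``Graphical models for optimal power flow,'' \emph{Constraints}, vol.~22, 2017, arXiv:1606.06512.

\bibitem{lehmann}
K.~Lehmann, A.~Grastien, and P.~Van~Hentenryck, ``AC-feasibility on tree networks is NP-hard,'' \emph{IEEE Trans. Power Syst.}, vol.~31, no.~1, 2016.

\bibitem{liu}
W.~Liu and M.~Paolone, ``Explicit convex inner approximation of TSO-DSO flexibility regions via exact second-order cone relaxation in radial networks,'' arXiv:2610.27897, 2026.

\bibitem{nick}
M.~Nick, R.~Cherkaoui, J.-Y. Le~Boudec, and M.~Paolone, ``An exact convex formulation of the optimal power flow in radial distribution networks including transverse components,'' \emph{IEEE Trans. Autom. Control}, vol.~63, no.~3, 2018.

\bibitem{wang}
C.~Wang, A.~Bernstein, J.-Y. Le~Boudec, and M.~Paolone, ``Explicit conditions on existence and uniqueness of load-flow solutions in distribution networks,'' \emph{IEEE Trans. Smart Grid}, vol.~9, no.~2, 2018, arXiv:1602.08372.

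\bibitem{karasev}
R.~N. Karasev, ``A measure of non-convexity in the plane and the Minkowski sum,'' \emph{Discrete Comput. Geom.}, vol.~44, 2010, arXiv:1005.1140.

\bibitem{nagumo}
M.~Nagumo, ``\"Uber die Lage der Integralkurven gew\"ohnlicher Differentialgleichungen,'' \emph{Proc. Phys.-Math. Soc. Japan}, vol.~24, 1942.

\bibitem{eggermont}
C.~E.~J. Eggermont and G.~J. Woeginger, ``Motion planning with pulley, rope, and baskets,'' \emph{Theory Comput. Syst.}, vol.~53, 2013.

\bibitem{caprara}
A.~Caprara, M.~Carvalho, A.~Lodi, and G.~J. Woeginger, ``A study on the computational complexity of the bilevel knapsack problem,'' \emph{SIAM J. Optim.}, vol.~24, pp.~823--838, 2014.

\end{thebibliography}

\end{document}
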